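# Sharp Limits of Successive Nearest Neighbor Decoding for Gaussian Codebooks Under Receiver Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an i.i.d. Gaussian codebook, a uniform receiver quantizer and a nearest neighbor decoder, Zhou, Pang and Zhang showed that the best gain control leaves an "irreducible" rate loss $\log(1+\mathsf{mmse}\cdot\mathsf{SNR})$, where $\mathsf{mmse}$ is the least normalized mean square error of the quantizer. We determine how far this loss can be reduced at high resolution when the same Gaussian signal is a sum of $m$ i.i.d. Gaussian layers, or users, decoded in turn by unweighted nearest neighbor decoders. For fixed $m$, subtracting a smoothed quantizer response to the decoded layers replaces $\mathsf{mmse}$ by $\mathsf{mmse}/m$, up to a vanishing additive term in the rate. No processing of the output and the decoded codewords gains more than a further $0.51$ bit, and we characterize the limit exactly. When the loss vanishes, we find its leading constant and the optimal loading factor, which now depends on the SNR. Uniformly in $m$, the best saturation rate with a $b$-bit uniform quantizer is $2b-\log_2(b/m+\log_2 b)+O(1)$ bits. We also give exact rates at finite resolution. With one-bit quantization, subtraction raises the saturation rate from $1.460$ to $1.978$ bits as $m\to\infty$.

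## I. Introduction

The analog-to-digital converter (ADC) of a receiver distorts its input in two ways. Rounding inside its range causes granular distortion, and clipping outside causes overload distortion. Gain control trades one against the other through the loading factor $L$, the ratio of the one-sided range to the input standard deviation.

Zhou, Pang and Zhang [1] solved this trade-off for an i.i.d. complex Gaussian codebook with nearest neighbor decoding. With a uniform quantizer of $2K=2^b$ levels, the best rate is
$$
C-\log(1+\mathsf{mmse}\cdot\mathsf{SNR}),\qquad C=\log(1+\mathsf{SNR}). \tag{1}
$$
At every signal-to-noise ratio (SNR), it is attained by the loading factor $L^*$ that minimizes the mean square error (MSE). They call the loss in (1) irreducible, in the sense of the generalized mutual information (GMI). They also list successive interference cancellation (SIC) as an open topic, because quantization leaves residual interference from users already decoded.

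These two matters are connected. The distortion is a function of the received signal, so a decoded layer predicts part of it. We ask how much of the loss in (1) this prediction can remove, and how many decoding stages it takes.

### A. Related Work on Receiver Quantization

The GMI of Gaussian codebooks under transceiver distortion is due to Zhang [2], building on [3], [4]. The asymptotics of $L^*$ and $\mathsf{mmse}$ are due to Hui and Neuhoff [5].

Replacing the output by the conditional mean of the input improves the GMI [6], but the gain for uniform quantizers is small [1, Sec. VII-B]. Wang and Zhang [7] go further by changing the decoder, so that samples receive output-dependent weights and scalings. By symmetry, neither modification helps the scalar channel with a symmetric one-bit quantizer. Capacity with unrestricted inputs and decoders is a different problem; see [8].

### B. Related Work on Layering and Cancellation

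Splitting a user into virtual users is a standard device [9], and it can improve rates under mismatched decoding [10]. The closest earlier idea is that of Pastore, Koch and Fonollosa [11]. They showed that Gaussian layering improves a Gaussian-noise lower bound for fading channels with imperfect channel knowledge. Pang and Zhang [12] supply decoded users as side information to a generalized nearest neighbor decoder. Reconstructing and subtracting clipping noise is familiar from iterative receivers [13], [14].

Our construction combines these ideas. What is new, to our knowledge, is the sharp relation among resolution, loading factor and number of stages, including its converse, and the resulting closed-form rates for quantizers.

### C. Our Work

*1) Problem.* We keep the Gaussian signal, the quantizer and the unweighted Euclidean decoder of [1]. The signal is split into $m$ layers, and before each stage the receiver may process the output together with the decoded codewords. We optimize this processing, the power split and the loading factor. Our converses concern this architecture with i.i.d. Gaussian codebooks. They are not bounds on Shannon capacity.

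*2) Method.* We track the distortion left when power $\tau$ remains undecoded. Its granular part stays nearly constant until $\tau$ reaches the squared step size. Its overload part is roughly $\tau e^{-L^2/2}$. One stage can therefore carry about $L^2/2$ nats and no more. Carrying $2\log K$ nats in $m$ stages requires $L\approx2\sqrt{(\log K)/m}$, which divides the granular distortion by $m$.

*3) Summary of Contribution.*

- In Sec. III, we give the exact rate of each layer for any symmetric monotone quantizer. Linear SIC has exactly the sum rate of [1], while subtracting the conditional mean of the output is strictly better. A weak user's rate then decays as the inverse square root of the interference power, instead of as its inverse.

- In Sec. V, using bounds from Sec. IV, we determine the optimum for uniform quantizers with fixed $m$ and $K\to\infty$. Up to $o(1)$, it lies between
$$
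C-\log\left(1+\frac{\mathsf{mmse}}{m}\,\mathsf{SNR}\right)
$$
and this value plus $\log(\pi e/6)$. Theorem 9 gives the exact limit. If $\mathsf{SNR}=K^{2\theta}$ with $0\le\theta<1$, the least loss is asymptotic to $(1-\theta+\theta/m)$ times the loss in (1).

- In Sec. VI, we let $m$ grow. At infinite SNR, on the order of $b/\log b$ layers are necessary and sufficient to come within a bounded gap of the best Gaussian-input mutual information of a $b$-bit uniform quantizer.

*Notation:* Logarithms are natural, and rates are in nats per complex channel use unless bits are specified. We write $\phi$ and $Q$ for the standard normal density and tail function, and $f\sim g$ for $f/g\to1$. Boldface letters denote blocks.

## II. Preliminaries

### A. A Layered Transceiver Architecture

After normalization, each quadrature component of the channel in [1] is the real channel
$$
Y=q(V),\qquad V=X_1+\dots+X_m+Z,
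$$
where $V$ is standard normal and the Gaussian noise $Z$ has variance $\nu=1/(1+\mathsf{SNR})$. We allow $\mathsf{SNR}=\infty$, that is, $\nu=0$, and call the rate in that case the *saturation rate*.

A *split* is a sequence $1=\tau_0\ge\tau_1\ge\dots\ge\tau_m=\nu$. Layer $j$ has power $p_j=\tau_{j-1}-\tau_j$. At rate $R$ it has $\lceil e^{nR/2}\rceil$ codewords of real length $n$, with i.i.d. $\mathcal N(0,p_j)$ entries. The codebooks are independent, and a layer of zero power has zero rate. The layers may belong to one transmitter or to $m$ users of a multiple-access channel.

*1) Quantizer.* The function $q$ is odd, nondecreasing and nonconstant, with finitely many levels. Put
$$
\alpha=\mathrm E[VY],\qquad \gamma=1-\frac{\alpha^2}{\mathrm E[Y^2]}.
$$
This $\gamma$ is the parameter of [1, Theorem 2]. The *uniform quantizer* has thresholds $k\ell$ for $|k|<K$, levels $\pm(k-\frac12)\ell$ for $1\le k\le K$, and loading factor $L=K\ell$. We write
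$$
\Delta=\frac{\ell^2}{12}=\frac{L^2}{12K^2}.
$$

*2) Receiver.* Stage $j$ forms a vector $\mathbf U$ and selects the codeword $\mathbf x$ of layer $j$ that minimizes $\|\mathbf U-a\mathbf x\|$, for a constant $a\neq0$. We consider three nested classes of front ends.

- *Linear:* $\mathbf U$ is $\mathbf Y$ minus a fixed linear combination of the decoded codewords.
- *Subtractive:* $U=Y-f(X_1,\dots,X_{j-1})$ symbol by symbol, for a fixed square-integrable $f$.
- *General:* $\mathbf U$ is any measurable function of the blocks $\mathbf Y,\mathbf X_1,\dots,\mathbf X_{j-1}$. It may have memory, but it does not otherwise depend on the codebooks.

Rates are achievable if the probability that some message is wrong, averaged over the codebooks, tends to zero. Let $I_m^{\rm lin}$, $I_m^{\rm sub}$ and $I_m^{\rm gen}$ be the suprema of achievable sum rates over splits and front ends.

### B. Known Results for a Single Layer

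**Proposition 1** ([2]–[4]; see [1, Proposition 1]): *Let $X\to U$ be a memoryless channel with $0<\mathrm E[U^2]<\infty$. With an i.i.d. Gaussian codebook and optimally scaled nearest neighbor decoding, the supremum of the rates achievable by the ensemble is*
$$
-\log(1-\rho^2),\qquad \rho^2=\frac{\mathrm E[XU]^2}{\mathrm E[X^2]\,\mathrm E[U^2]}.
$$

For one layer and $U=Y$, this rate is $F(\gamma)$, where
$$
F(\gamma)=-\log(\nu+\gamma-\nu\gamma).
$$
At finite SNR, $F(\gamma)=C-\log(1+\gamma\,\mathsf{SNR})$. For the uniform quantizer, the minimum of $\gamma$ over $L$ is $\mathsf{mmse}$ [1, Theorem 8]. By [5] (see [1, Corollary 10]), as $K\to\infty$,
$$
L^*\sim2\sqrt{\log K},\qquad \mathsf{mmse}\sim\frac{(L^*)^2}{12K^2}\sim\frac{\log K}{3K^2}. \tag{2}
$$

## III. Achievable Rates With Successive Cancellation: Exact Results

For $0<\tau\le1$, write $V=S+\sqrt\tau\,W$, where $S$ and $W$ are independent centered Gaussians of variances $1-\tau$ and $1$. Thus $S$ is the decoded part of the signal. Define
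$$
D(\tau)=\mathrm E\,\mathrm{Var}(V\mid Y,S)\in(0,\tau).
$$
The function $D$ is nondecreasing, since a smaller $\tau$ amounts to revealing a further independent Gaussian component of $V$.

**Theorem 2:** *For a given split and class of front ends, the supremum of the achievable rates of layer $j$ is*
$$
R_j=\log\frac{\tau_{j-1}+N(\tau_{j-1})}{\tau_j+N(\tau_{j-1})}
=\int_{\tau_j}^{\tau_{j-1}}\frac{\mathrm d\tau}{\tau+N(\tau_{j-1})}, \tag{3}
$$
*where, for the three classes,*
$$
N_{\rm lin}=\frac{\gamma}{1-\gamma},\qquad
N_{\rm sub}(\tau)=\frac{\mathrm E\,\mathrm{Var}(Y\mid S)}{\alpha^2}-\tau,\qquad
N_{\rm gen}(\tau)=\frac{\tau D(\tau)}{\tau-D(\tau)}. \tag{4}
$$
*These suprema can be approached simultaneously for all $j$. Moreover, $D\le N_{\rm gen}\le N_{\rm sub}\le N_{\rm lin}$.*

*Proof:* All messages are decoded correctly if and only if every stage succeeds when given the true earlier codewords. So we may treat the stages separately. Put $\tau=\tau_{j-1}$, $p=p_j>0$ and $S=X_1+\dots+X_{j-1}$.

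Since $\mathrm E[X_j\mid V]=pV$, every subtractive front end has $\mathrm E[X_jU]=\alpha p$. The best one therefore minimizes $\mathrm E[U^2]$. Among linear functions, the minimizer is $f=\alpha S$, which gives
$$
\mathrm E[U^2]=\mathrm E[Y^2]-\alpha^2(1-\tau)=\alpha^2(\tau+N_{\rm lin}).
$$
Among all functions, it is $f=\mathrm E[Y\mid S]$, which gives $\mathrm E[U^2]=\alpha^2(\tau+N_{\rm sub}(\tau))$.

Among general symbol-by-symbol front ends, the Cauchy–Schwarz inequality shows that the correlation is maximized by
$$
\hat X=\mathrm E[X_j\mid Y,X_1,\dots,X_{j-1}]=\frac p\tau\,\mathrm E[V-S\mid Y,S].
$$
Its squared correlation with $X_j$ is $\mathrm E[\hat X^2]/p=p(\tau-D(\tau))/\tau^2$.

In each case $\rho^2=p/(\tau+N(\tau))$, so Proposition 1 gives (3). Appendix A shows that memory in a general front end does not help. The inequality $D\le N_{\rm gen}$ is immediate, and the others follow from the nesting of the classes. ∎

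The best subtracted signal is $\mathrm E[Y\mid S=x]=\mathrm E\,q(x+\sqrt\tau W)$, the ADC characteristic smoothed by the undecoded power. For $q=\mathrm{sgn}$ it is $1-2Q(x/\sqrt\tau)$.

Let $\xi(t)=\mathrm E[q(V)q(V')]$, where $V,V'$ are jointly standard normal with correlation $t$.

**Corollary 3:** *Every split has sum rate $F(\gamma)$ with linear front ends. With subtractive front ends, every split with at least two nonzero layers has a strictly larger sum rate, and*
$$
\lim_{m\to\infty}I_m^{\rm sub}=\int_0^{1-\nu}\frac{\alpha^2\,\mathrm dt}{\xi(1)-\xi(t)}. \tag{5}
$$
*For one-bit quantization, this limit is $\mathrm{Si}(\pi/2)-\mathrm{Si}(\arccos(1-\nu))$, where $\mathrm{Si}(x)=\int_0^x t^{-1}\sin t\,\mathrm dt$.*

*Proof:* For the constant $N_{\rm lin}$, the sum of (3) telescopes to $F(\gamma)$.

Let $c_k$ be the coefficients of $q$ in the orthonormal Hermite basis. Then $c_1=\alpha$ and $\xi(t)=\sum_k c_k^2t^k$. Since $\mathrm E\,\mathrm{Var}(Y\mid S)=\xi(1)-\xi(1-\tau)$,
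$$
N_{\rm sub}(\tau)=\alpha^{-2}\sum_{k\ge2}c_k^2\left(1-(1-\tau)^k\right).
$$
As $q$ is nonlinear, this function is continuous and strictly increasing, with $N_{\rm sub}(1)=N_{\rm lin}$. This gives the strict improvement.

By (3), every sum rate is at most $\int_\nu^1\mathrm d\tau/(\tau+N_{\rm sub}(\tau))$. Dyadic splits approach this value by monotone convergence, which proves (5). For $q=\mathrm{sgn}$, we have $\alpha^2=2/\pi$ and the arcsine law $\xi(t)=\frac2\pi\arcsin t$. The integrand is then $1/\arccos t$, and we substitute $t=\cos x$. ∎

*Remark:* The one-bit saturation rate in [1] is $\log_2\frac{\pi}{\pi-2}=1.460$ bits. Two layers with $\tau_1=0.1$ give $1.589$ bits. The limit (5) is $\mathrm{Si}(\pi/2)$ nats, or $1.978$ bits, out of the $2$ bits that the two comparators produce.

The next result quantifies the residual interference discussed in [1, Sec. VIII].

**Corollary 4:** *Fix a uniform quantizer and put $\Sigma=\sum_{|k|<K}\phi(k\ell)$. Two users have received SNRs $s_1$ and $s_2$, and user 1 is decoded first. As $s_1\to\infty$ with $s_2>0$ fixed,*
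$$
R_2^{\rm lin}\sim\frac{1-\gamma}{\gamma}\,\frac{s_2}{s_1},\qquad
R_2^{\rm sub}\sim\frac{\sqrt\pi\,\Sigma\,s_2}{\sqrt{(1+s_2)\,s_1}}.
$$
*The latter order is the best possible for these Gaussian inputs, since $I(X_2;Y\mid X_1)=O(s_1^{-1/2})$.*

*Proof:* Here $\tau=\tau_1\sim(1+s_2)/s_1$ and $p_2\sim s_2/s_1$. Let $V,V'$ have correlation $1-\tau$. Their sum and difference are independent, so a threshold $c$ separates them with probability asymptotic to
$$
\phi(c)\,\mathrm E|V-V'|=2\phi(c)\sqrt{\tau/\pi}.
$$
Two thresholds separate them with probability exponentially small in $1/\tau$. Hence
$$
\mathrm E\,\mathrm{Var}(Y\mid S)=\tfrac12\mathrm E\left[(q(V)-q(V'))^2\right]\sim\ell^2\Sigma\sqrt{\tau/\pi}.
$$
Gaussian integration by parts gives $\alpha=\ell\Sigma$, and both rates follow from (3).

Finally, $Y$ is determined by the threshold comparisons. With $h$ the binary entropy function,
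$$
H(Y\mid S)\le\sum_{|k|<K}\mathrm E\,h\!\left(Q\!\left(\frac{k\ell-S}{\sqrt\tau}\right)\right)=O(\sqrt\tau),
$$
because $h\circ Q$ is integrable and the density of $S$ stays bounded. ∎

## IV. Granular and Overload Distortion After Cancellation

From now on the quantizer is uniform. With $L_+=\max\{L,2\}$, define
$$
\kappa(L)=\frac{1-2/\pi}{L_+^2}\,Q\!\left(L_++\frac1{L_+}\right).
$$
Standard bounds on $Q$ give
$$
\log\frac1{\kappa(L)}=\frac{L^2}{2}+O(\log(2+L)). \tag{6}
$$

**Lemma 5:** *The following hold for all $0<\tau\le1$.*

*(a) $D(\tau)\ge\kappa(L)\,\tau$.*

*(b) $D(\tau)\ge\Delta\,(1-\ell/\sqrt\tau)$ and $D(\tau)\ge\min\{\ell^2,\tau\}/384$.*

*(c) For each $\eta>0$ there is a constant $c_\eta$ such that, if $L$ and $1/\ell$ are large enough in terms of $\eta$ alone,*
$$
N_{\rm sub}(\tau)\le(1+\eta)\Delta+c_\eta e^{-L^2/2}\,\tau .
$$

*Proof:* (a) Put $\tau'=\tau/L_+^2\le1/4$ and decompose $V$ at level $\tau'$. If $|S|\ge L_+$, the half-line beyond $S$ lies in one outer cell, so any estimate of $V$ from $(Y,S)$ is constant on it. Given $S$, this half-line has probability $1/2$, and the variance of $V$ on it is $(1-2/\pi)\tau'$. Therefore
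$$
D(\tau)\ge D(\tau')\ge(1-2/\pi)\,\tau'\,Q\!\left(\frac{L_+}{\sqrt{1-\tau'}}\right).
$$
Now use $(1-\tau')^{-1/2}\le1+\tau'\le1+L_+^{-2}$.

(b) Revealing the cell of the infinite grid $\ell\mathbb Z$ that contains $V$ can only reduce the error. Let $f$ be the density of $V$ given $S$. Each cell contributes at least $\ell^3/12$ times the infimum of $f$ on it. The total variation of $f$ is $2/\sqrt{2\pi\tau}\le1/\sqrt\tau$, so its lower Riemann sum is at least $1-\ell/\sqrt\tau$. This proves the first bound.

For the second, apply the same argument to the finer grid of step $\ell'=\ell/\lceil2\ell/\sqrt\tau\rceil$. It satisfies $\min\{\ell,\sqrt\tau/4\}\le\ell'\le\sqrt\tau/2$.

(c) Put $\mathcal V(f)=\mathrm E\,\mathrm{Var}(f(V)\mid S)$, the square of a seminorm. Since $\mathrm E\,\mathrm{Cov}(Y,V\mid S)=\alpha\tau$,
$$
\alpha^2N_{\rm sub}(\tau)=\min_c\mathcal V(q-c\cdot\mathrm{id})\le\mathcal V(q-\mathrm{id}).
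$$
Let $\chi$ denote clipping to $[-L,L]$. The Gaussian Poincaré inequality gives $\mathcal V(\chi-\mathrm{id})\le2Q(L)\tau$.

The function $q-\chi$ is a sawtooth on $[-L,L]$ and has modulus $\ell/2$ outside. An upper Riemann sum gives
$$
\mathcal V(q-\chi)\le\mathrm E\left[(q(V)-\chi(V))^2\right]\le\Delta\,(1+\ell+6Q(L)).
$$
Also, $\alpha=\mathrm E[V\chi(V)]+O(\ell)=1-2Q(L)+O(\ell)$. The claim follows from these estimates, $Q(L)\le e^{-L^2/2}$, and
$$
\mathcal V(f_1+f_2)\le(1+\eta/2)\mathcal V(f_1)+(1+2/\eta)\mathcal V(f_2).\qquad∎
$$

We next turn these distortion bounds into rate bounds.

**Lemma 6:** *For every class of front ends, the following hold.*

*(a) Every layer satisfies $R_j\le\log(1/\kappa(L))$.*

*(b) With $V$ decomposed at level $\tau=\tau_{j-1}>0$,*
$$
\sum_{i\ge j}R_i\le2H(Y\mid S)\le\log(2\pi e)+2\log\left(2+\frac{\sqrt\tau}{\ell}\right).
$$

*(c) Suppose $N(\tau)\le A+B\tau$ for all $\tau$, where $A,B>0$. For any $t\in[0,1]$, there are $r$ layers going from $\tau_0=1$ to $\tau_r=t$ whose total rate is at least*
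$$
\log\frac{1+A}{t+A}-rB(\beta-1),\qquad \beta=\left(\frac{1+A}{t+A}\right)^{1/r}.
$$

*Proof:* The rate (3) is nonincreasing in $N$, so it suffices to prove (a) and (b) for general front ends.

(a) Replacing $\tau_j$ by zero in (3) gives $R_j\le\log(\tau_{j-1}/D(\tau_{j-1}))$. Apply Lemma 5(a).

(b) By the proof of Theorem 2 and the Gaussian maximum entropy bound,
$$
R_i=\log\frac{p_i}{\mathrm E\,\mathrm{Var}(X_i\mid Y,X_1,\dots,X_{i-1})}\le2I(X_i;Y\mid X_1,\dots,X_{i-1}).
$$
The chain rule gives the first inequality. Almost surely, $Y$ is a function of $S$ and the integer
$$
J=\lfloor V/\ell\rfloor-\lfloor S/\ell\rfloor,\qquad |J|\le1+\sqrt\tau\,|W|/\ell. \tag{7}
$$
The second inequality follows from $2H(J)\le\log\left(2\pi e\,(\mathrm E[J^2]+1/12)\right)$.

(c) Choose the split so that $\tau_{j-1}+A=\beta(\tau_j+A)$. Substituting the upper bound $A+B(\tau_{j-1}+A)$ for $N$ in (3) gives
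$$
R_j\ge\log\frac{\beta(1+B)}{1+B\beta}\ge\log\beta-B(\beta-1).
$$
Sum over $j$. ∎

*Remark:* Part (a) does not involve the resolution or the SNR. In a clipped position the front end learns little about the current layer, and an unweighted decoder cannot disregard that position.

## V. Asymptotic Analysis: A Fixed Number of Layers

Fix either the subtractive or the general class, and let $I_m^*$ be the supremum of its sum rate over $L$. A *design* is a loading factor together with a split. In this section $m$ is fixed, $K\to\infty$, and the SNR may depend on $K$.

### A. Vanishing Rate Loss

**Theorem 7:** *Suppose $\mathsf{SNR}>0$ and $\mathsf{mmse}\cdot\mathsf{SNR}\to0$. For both classes,*
$$
C-I_m^*\sim\frac{T}{6K^2}\,\mathsf{SNR},\qquad T=\log\frac{K^2}{(1+\mathsf{SNR})^{1-1/m}}. \tag{8}
$$
*Every sequence of designs whose loss satisfies (8) has $L\sim\sqrt{2T}$.*

*Proof:* Write $s=\mathsf{SNR}$ and $\Lambda=Ts/(6K^2)$. By (2), eventually $\frac2m\log K\le T\le2\log K$, and $T(1+s)/K^2\to0$. In particular, $\Lambda\to0$. We use
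$$
\frac{s\,e^T}{mK^2}\le(1+s)^{1/m}-1\le\frac{s\,e^T}{K^2}. \tag{9}
$$
Here $e^T/K^2=(1+s)^{1/m-1}$. The left inequality follows from the mean value theorem, and the right one is equivalent to $(1+s)^{1/m-1}\le1$.

*Achievability.* Take $L^2=2T$ and subtractive front ends. By Lemma 5(c), we may apply Lemma 6(c) with
$$
r=m,\qquad t=\nu,\qquad A=(1+\eta)\frac{T}{6K^2},\qquad B=c_\eta e^{-T}.
$$
We have $\log\frac{1+A}{\nu+A}\ge C-As$ and $\beta\le(1+s)^{1/m}$. By (9), the loss is at most
$$
(1+\eta)\Lambda+\frac{mc_\eta s}{K^2}=(1+\eta+o(1))\Lambda .
$$
Let $\eta\to0$.

*Converse.* It suffices to consider general front ends and designs with loss at most $2\Lambda$. By (3) and (4), the loss equals
$$
\mathcal L=\sum_{j=1}^m\log\left(1+D(\tau_{j-1})\left(\frac1{\tau_j}-\frac1{\tau_{j-1}}\right)\right). \tag{10}
$$
Some layer has $\tau_{j-1}/\tau_j\ge(1+s)^{1/m}$. Keeping only its term and using Lemma 5(a) and (9), we get, for large $K$,
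$$
\kappa(L)\,\frac{s\,e^T}{mK^2}\le e^{2\Lambda}-1\le3\Lambda .
$$
Thus $\kappa(L)\le mTe^{-T}/2$, and (6) gives
$$
L^2\ge(2-o(1))T. \tag{11}
$$

Next, $D(\tau_{j-1})\ge D(\nu)$, and the increments $1/\tau_j-1/\tau_{j-1}$ sum to $s$. So (10) gives $\mathcal L\ge\log(1+D(\nu)s)$. Hence
$$
D(\nu)\le(1+o(1))\,\mathcal L/s=O(T/K^2)=o(\nu).
$$
The second bound in Lemma 5(b) now forces $\ell^2=o(\nu)$. The first then gives $D(\nu)\ge(1-o(1))\Delta$, and therefore
$$
\mathcal L\ge(1-o(1))\frac{L^2s}{12K^2}.
$$
Together with (11), this proves the converse and the assertion about $L$. ∎

*Remark:* For $\mathsf{SNR}=K^{2\theta}$ with $0\le\theta<1$, Theorem 7 reads
$$
C-I_m^*\sim\left(1-\theta+\frac\theta m\right)\mathsf{mmse}\cdot\mathsf{SNR},\qquad
L\sim L^*\sqrt{1-\theta+\frac\theta m}.
$$
At fixed SNR, the loss of [1] is thus irreducible to first order for every fixed $m$. For $\theta>0$ and $m\ge2$ it is reducible, and maximizing the rate is no longer consistent with minimizing the MSE.

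### B. Nonvanishing Rate Loss

When the noise is comparable to or smaller than the step size, the last layers can also cancel granular distortion. To describe this gain, consider an unbounded quantizer of step $\sqrt{12}$. Let $S$ be uniform on one cell, and put $V=S+\sqrt uW$ and $Y=\sqrt{12}\lfloor V/\sqrt{12}\rfloor$.

For $u>0$, define $\bar N_{\rm sub}(u)$ and $\bar N_{\rm gen}(u)$ by (4) in this model, with $\alpha=1$ and $u$ in place of $\tau$. The Fourier series of the sawtooth gives
$$
\bar N_{\rm sub}(u)=1-\frac6{\pi^2}\sum_{k\ge1}\frac{e^{-\pi^2k^2u/3}}{k^2}.
$$

**Lemma 8:** *Let $L\to\infty$, $\ell\to0$ and $\tau/\Delta\to u<\infty$. If $u>0$, then $N(\tau)/\Delta\to\bar N(u)$ for both classes. If $u=0$, then $H(Y\mid S)\to0$.*

*Proof:* See Appendix B. ∎

The function $\bar N_{\rm gen}$ is positive by its definition, and Lemma 8 and Theorem 2 give $\bar N_{\rm gen}\le\bar N_{\rm sub}<1$. For the chosen class and $w\ge0$, define the *granular gain of $k$ layers* by $g_0(w)=0$ and
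$$
g_k(w)=\sup_{u_0\ge\dots\ge u_k=w}\ \sum_{i=1}^k\int_{u_i}^{u_{i-1}}\left(\frac1{u+\bar N(u_{i-1})}-\frac1{u+1}\right)\mathrm du. \tag{12}
$$
Intervals of zero length contribute zero. These functions do not depend on the resolution.

**Theorem 9:** *Suppose $\mathsf{mmse}\cdot\mathsf{SNR}\to\lambda\in(0,\infty]$, where $\mathsf{SNR}=\infty$ is allowed. For each of the two classes,*
$$
I_m^*=\max_{1\le r\le m}\left\{F\!\left(\frac{\mathsf{mmse}}r\right)+g_{m-r}\!\left(\frac r\lambda\right)\right\}+o(1), \tag{13}
$$
*where $r$ ranges over integers. For all $k$ and $w$, we have $0\le g_k(w)\le\log(\pi e/6)$.*

Thus $r$ layers are used to lower the loading factor, and the remaining $m-r$ work at the scale of one quantization cell.

*Proof:* The hypothesis gives $\nu/\mathsf{mmse}\to1/\lambda$. Write $\Gamma(\mathbf u)$ for the sum in (12).

*Step 1: The last layers.* Suppose that $L\to\infty$, $\ell\to0$, and $\tau_{r+i}/\Delta\to u_i<\infty$ for $0\le i\le k=m-r$. Put $w=u_k=\lim\nu/\Delta$.

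If $u_{i-1}>0$, then (3) and Lemma 8 give
$$
R_{r+i}\to\int_{u_i}^{u_{i-1}}\frac{\mathrm du}{u+\bar N(u_{i-1})}.
$$
If $u_{i-1}=0$, then $R_{r+i}\to0$ by Lemmas 6(b) and 8. Since $F(\Delta)=-\log(\Delta(1+w))+o(1)$, we obtain
$$
\log\frac1{\Delta(1+u_0)}+\sum_{j>r}R_j=F(\Delta)+\Gamma(\mathbf u)+o(1). \tag{14}
$$

*Step 2: Achievability.* Fix $r$ and a sequence $u_0\ge\dots\ge u_{m-r}=w=r/\lambda$. Choose
$$
L^2=\frac4r\log K,\qquad \tau_{r+i}=\nu+(u_i-w)\Delta .
$$
By (2), $\Delta\sim\mathsf{mmse}/r$, and so $\tau_{r+i}/\Delta\to u_i$.

Choose the first $r$ layers by Lemma 6(c), with $t=\tau_r$, $A=(1+\eta)\Delta$ and $B=c_\eta K^{-2/r}$. Since $AK^2\to\infty$, we have $\beta=o(K^{2/r})$, and hence $rB(\beta-1)\to0$. These layers therefore carry at least $-\log(\Delta(1+\eta+u_0))-o(1)$.

Letting $\eta\to0$ and using (14), we achieve
$$
F(\mathsf{mmse}/r)+\Gamma(\mathbf u)-o(1).
$$
Taking the supremum over $\mathbf u$ and the maximum over $r$ proves the lower bound in (13).

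*Step 3: Properties of $g_k$.* The integrands in (12) are positive. Extending the last interval to zero shows that $0\le g_k(w)\le g_k(0)$.

Apply Step 2 with $\nu=0$, $r=1$ and $m=k+1$. It achieves $\log(1/\Delta)+\Gamma(\mathbf u)-o(1)$. Lemma 6(b) bounds the same rate by
$$
\log\frac{2\pi e}{\ell^2}+o(1)=\log\frac1\Delta+\log\frac{\pi e}6+o(1).
$$
Hence $g_k(0)\le\log(\pi e/6)$.

For $0<w'<w$, replacing each $u_i$ by $\max\{u_i,w\}$ shows that
$$
g_k(w')-g_k(w)\le\int_{w'}^{w}\left(\frac1u-\frac1{u+1}\right)\mathrm du.
$$
Consequently,
$$
w\mapsto\log\frac w{1+w}+g_k(w)\quad\text{is nondecreasing on }(0,\infty). \tag{15}
$$

*Step 4: Converse.* Take designs within $o(1)$ of $I_m^*$. It suffices to prove the upper bound along a further subsequence of any given subsequence.

By Step 2, the sum rates are at least $(2-o(1))\log K$. Lemma 6(b) then forces $\ell\to0$. Lemma 6(a) and (6) force $L^2\ge(4-o(1))(\log K)/m$. In particular, $L\to\infty$ and $\nu/\Delta$ is bounded.

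Pass to a subsequence along which every $\tau_j/\Delta$ converges in $[0,\infty]$. Let $r$ be the first index with a finite limit. Since $\tau_0=1$ and $\tau_m=\nu$, we have $1\le r\le m$. Define $u_i$ and $w$ as in Step 1.

By Step 1, the last $m-r$ layers carry a bounded rate. The first $r$ must therefore carry $(2-o(1))\log K$. Lemma 6(a), (6) and (2) now give
$$
L^2\ge(4-o(1))\frac{\log K}r,\qquad \Delta\ge(1-o(1))\frac{\mathsf{mmse}}r. \tag{16}
$$

For $j\le r$ we have $\tau_{j-1}/\Delta\to\infty$, so Lemma 5(b) gives $N(\tau_{j-1})\ge(1-o(1))\Delta$. Substitute a common lower bound of this form in (3). The sum telescopes to
$$
\sum_{j\le r}R_j\le\log\frac1{\Delta(1+u_0)}+o(1).
$$
With (14), this yields
$$
\sum_{j=1}^mR_j\le F(\Delta)+g_{m-r}(w)+o(1). \tag{17}
$$

If $\lambda=\infty$, then $w=0$, and (16) and (17) finish the proof.

If $\lambda<\infty$, then $w\le r/\lambda$ by (16). Also $w>0$, since otherwise $F(\Delta)-C\to-\infty$ and (17) would contradict Step 2. Thus $F(\Delta)=C+\log\frac w{1+w}+o(1)$. By (15), we may replace $w$ by $r/\lambda$ in the resulting bound, which gives the $r$th term of (13). ∎

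**Corollary 10:** *For fixed $m$, either class and any sequence of SNRs,*
$$
F\!\left(\frac{\mathsf{mmse}}m\right)-o(1)\le I_m^*\le F\!\left(\frac{\mathsf{mmse}}m\right)+\log\frac{\pi e}6+o(1).
$$
*If $m\le3$ and $\mathsf{mmse}\cdot\mathsf{SNR}\to\infty$, then*
$$
I_m^*=\log\frac m{\mathsf{mmse}}+o(1),
$$
*and every sequence of designs within $o(1)$ of this rate has $L\sim L^*/\sqrt m$.*

*Proof:* For the first claim, pass to subsequences along which $\mathsf{mmse}\cdot\mathsf{SNR}$ converges in $[0,\infty]$, and apply Theorem 7 or Theorem 9.

For the second, $F(\mathsf{mmse}/r)=\log(r/\mathsf{mmse})+o(1)$. If $r<m\le3$, then $m/r\ge3/2>\pi e/6$, so only $r=m$ can attain (13). By (16) and (17), asymptotically optimal designs then have $\Delta\sim\mathsf{mmse}/m$. Now use (2). ∎

*Remark:* A second layer thus adds one bit to the saturation rate in the high-resolution limit. This gain requires more clipping than the MSE criterion allows. At $L=L^*$, Lemma 6(b) limits the saturation gain from any number of layers to $\log(\pi e/6)+o(1)$, about $0.51$ bit. For large $m$, the choice $r=m$ is no longer optimal at saturation, because $g_1(0)>0$ while $\log\frac m{m-1}\to0$.

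## VI. Asymptotic Analysis: A Growing Number of Layers

The gain of $\log m$ cannot continue indefinitely. The next result shows where it stops.

**Theorem 11:** *Let $\mathsf{SNR}=\infty$. For both classes, as $K\to\infty$ and uniformly in $m\ge1$,*
$$
I_m^*=2\log K-\log\left(\frac{\log K}m+\log\log K\right)+O(1).
$$
*The largest Gaussian-input mutual information over all loading factors is*
$$
\sup_L2H(Y)=2\log K-\log\log\log K+O(1).
$$
*Hence the gap between the two stays bounded if and only if $m=\Omega(b/\log b)$.*

*Proof:* Put $M=(\log K)/m+\log\log K$. Throughout, $K$ exceeds a sufficiently large absolute constant, so that $M\le2\log K$.

*Achievability.* Use $r=\min\{m,\lceil\log K\rceil\}$ nonzero layers and
$$
L^2=\frac4r\log K+2\log\log K\le6M.
$$
Then $L\to\infty$ and $\ell\to0$ uniformly in $m$. Lemma 5(c) with $\eta=1$ allows
$$
A=\frac{L^2}{6K^2},\qquad B=\frac{c_1K^{-2/r}}{\log K}.
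$$
In Lemma 6(c) with $t=0$, we have $\beta\le K^{2/r}$, and so $rB\beta\le2c_1$. The sum rate is at least
$$
\log(1/A)-2c_1\ge2\log K-\log M-2c_1.
$$
Since every sum rate is at most $2H(Y)$, taking $m=\lceil\log K\rceil$ also proves the lower bound on $\sup_L2H(Y)$.

*Converse.* We may assume $2H(Y)\ge2\log K-2\log\log K$, since otherwise both upper bounds hold. Lemma 6(b) then gives $\ell\le1$ and
$$
2H(Y)\le2\log K-\log L^2+O(1). \tag{18}
$$
Conditioning on whether $V<-L$, $|V|\le L$ or $V>L$ gives
$$
H(Y)\le\log3+(1-2Q(L))\log(2K).
$$
So $Q(L)=O(\log\log K/\log K)$, which implies $L^2\ge\log\log K$. With (18), this proves the upper bound on $\sup_L2H(Y)$.

For the bound on $I_m^*$, we may also assume that the sum rate is at least $\log K$. As $L$ is large, Lemma 6(a) and (6) give $\log K\le mL^2$. Hence $L^2\ge M/2$, and (18) completes the proof. ∎

## VII. Concluding Remarks

The loading factor $2\sqrt{\log K}$ of [1] can be read as the cost of carrying the whole rate in one unweighted nearest neighbor stage. Each stage is limited by clipping to about $L^2/2$ nats, so additional stages permit a smaller range and a finer step. Subtracting a smoothed ADC characteristic attains the leading constant of the loss when the loss vanishes. It also attains the limiting saturation rate for two and three layers.

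The converses rely on i.i.d. Gaussian codebooks and, apart from the mutual information bounds, on successive unweighted decoding. They do not cover the sample-weighted decoders of [7] or inputs designed for the quantizer [8]. We have not bounded the speed of convergence in Theorems 7 and 9, so designs at a given resolution should use the exact formula (3). A closed form for $g_k$, and the best nonuniform quantizer for $m$ layers, remain open.

## Appendix A: Front Ends With Memory

Fix a stage with $p=p_j>0$. Let $\mathbf X$ be its transmitted codeword, and put $\rho^2=\mathrm E[\hat X^2]/p<1$, with $\hat X$ as in the proof of Theorem 2. Absorb the decoder's constant $a$ into $\mathbf U$. Let $\mathbf e$ be the unit vector along $\mathbf U$, or a fixed unit vector if $\mathbf U=0$.

Given $\mathbf Y,\mathbf X_1,\dots,\mathbf X_{j-1}$, the vector $\mathbf e$ is fixed. The coordinates of $\mathbf X$ are then independent, with mean vector $\hat{\mathbf X}$ and variances $v_1,\dots,v_n$. Hence $\langle\mathbf X-\hat{\mathbf X},\mathbf e\rangle$ has conditional mean zero and conditional variance at most $\max_iv_i$.

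The $v_i$ are i.i.d. and integrable, so $\max_iv_i/n\to0$ in probability. Also $\|\hat{\mathbf X}\|^2/n\to\rho^2p$ and $\|\mathbf X\|^2/n\to p$. Thus, for any $\rho<\rho_1<\rho_2<1$, with probability tending to one,
$$
\langle\mathbf X,\mathbf e\rangle\le\rho_1\|\mathbf X\|.
$$
On this event, a competing codeword $\mathbf X'$ is strictly closer to $\mathbf U$ than $\mathbf X$ is whenever
$$
\frac{\rho_1}{\rho_2}\|\mathbf X\|\le\|\mathbf X'\|<\|\mathbf X\|
\qquad\text{and}\qquad
\langle\mathbf X',\mathbf e\rangle\ge\rho_2\|\mathbf X'\|.
$$

The competitors are independent of each other and of $(\mathbf X,\mathbf U)$, and each has independent norm and direction. Since $\|\mathbf X\|^2/n\to p$, the first condition has probability $e^{-o(n)}$. The second defines a spherical cap of probability $(1-\rho_2^2)^{n/2}e^{-o(n)}$.

If $R>-\log(1-\rho_2^2)$, some competitor therefore wins with probability tending to one. Letting $\rho_2\downarrow\rho$ proves the converse. ∎

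## Appendix B: Proof of Lemma 8

Here $\tau\to0$, so the Gaussian variable $S/\ell$ has variance tending to infinity. Its fractional part therefore tends to the uniform law in total variation. Also, $\Pr(|S|>L-1)\to0$.

Suppose $u>0$, and consider
$$
\Delta^{-1}\mathrm{Var}(Y\mid S=x),\qquad \Delta^{-1}\mathrm E\left[\mathrm{Var}(V\mid Y,S)\mid S=x\right].
$$
Both are bounded uniformly in $x$. For the first, use $|q(v)-q(x)|\le|v-x|+\ell$. The second is at most $\tau/\Delta$.

For $|x|\le L-1$, the outer cells are at least $(1-\ell)/\sqrt\tau\to\infty$ conditional standard deviations from $x$. Gaussian tail bounds show that replacing $q$ by the unbounded quantizer of step $\ell$ changes both quantities by $o(1)$, uniformly in such $x$.

For the unbounded quantizer, both quantities are periodic in $x/\ell$ and jointly continuous in $(x/\ell,\tau/\Delta)$. Their averages over $S$ therefore converge to the corresponding averages in the model that defines $\bar N$. Since $\alpha\to1$ by the proof of Lemma 5(c), the first claim follows from (4).

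Suppose $u=0$, and let $J$ be as in (7). The fractional part of $S/\ell$ is asymptotically uniform and $\sqrt\tau/\ell\to0$, so $\Pr(J\ne0)\to0$. By (7), $\mathrm E[J^4]$ is bounded, and hence $\mathrm E[J^2]\to0$. For every $c>0$,
$$
H(Y\mid S)\le H(J)\le c\,\mathrm E[J^2]+\log\sum_{k\in\mathbb Z}e^{-ck^2}.
$$
Take the limit, and then let $c\to\infty$. ∎
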